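\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite-Sample Likelihood Inference\\ for Cure Models with Unspecified Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider right censored data from a mixture cure model in which the cure probability is parametric. The law of the uncured lifetimes, or latency, is arbitrary apart from a known upper bound on its support. We show that the inversion likelihood in the 2017 preprint of Patilea and Van Keilegom does not depend on the parameter. A different inversion formula gives the profile likelihood for discrete covariates, and we prove that its logarithm is concave for the usual links.

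Our main result is a finite-sample counterpart of Wilks' theorem. Suppose that the sample is divided into groups, and that within each group either the censoring times or the lifetimes are identically distributed. After a continuity correction, each one-sided log-likelihood ratio for a linear combination of the log cure rates of the groups exceeds $x$ with probability at most $e^{-x}$. The bound is attained. It holds for every sample size, every number of groups and every amount of censoring, and it applies equally to Kaplan-Meier survival probabilities.

We deduce confidence intervals with guaranteed coverage for the regression coefficients. If the censoring law is constant on finitely many strata, no smoothness in the covariates is required of the latency. Under regularity conditions on the cure probability, and if follow-up reaches the bound with positive probability in each stratum, the limiting length can be brought arbitrarily close to the semiparametric optimum times an explicit factor. That factor tends to one as the confidence level increases.
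\end{abstract}

\section{Introduction}

A mixture cure model describes a population in which some subjects never experience the event under study. Interest usually lies in the effect of covariates on the probability of cure. The latency is then a nuisance, and one would prefer not to model it. Patilea \& Van Keilegom (2017) formulated this aim in general terms. They sought a likelihood for a parametric cure probability, with an unspecified latency and a general covariate space. Later methods with the same purpose use inverse probability weighting (Burke \& Patilea 2021) or presmoothing (Musta \emph{et al.} 2022, 2024). Their justification is asymptotic. This is a real limitation, because a cure rate is read at the end of a survival curve, where few subjects may remain at risk even in a large study.

The difficulty is already present without covariates. The likelihood ratio interval of Thomas \& Grunkemeier (1975) for a survival probability has an asymptotic justification (Li 1995, Murphy 1995). The beta product interval of Fay \emph{et al.} (2013) has guaranteed coverage without censoring and under progressive Type II censoring. To our knowledge, its exactness under general independent censoring rests on simulations. The inequality of Bitouz\'e \emph{et al.} (1999) holds for every sample size, but it involves the censoring law and an unspecified constant, and does not adapt to the variance. For uncensored data, by contrast, Chernoff's inequality says that each one-sided binomial log-likelihood ratio exceeds $x$ with probability at most $e^{-x}$.

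We prove that this last statement survives censoring, with the same constant, after a continuity correction of at most one subject (Theorem \ref{main}). It remains true when every subject has a different lifetime distribution, provided that the censoring times are identically distributed. It also extends without loss to linear combinations over any number of groups. These two extensions make it a tool for cure regression, where it yields intervals that are valid for every sample size and shrink at the parametric rate.

Our starting point is the dual form of the censored data likelihood (Mykland 1995). For a fixed integer value of the Lagrange multiplier, the corrected dual likelihood has mean at most one. The problem is that the multiplier is optimized over the data, and the usual mixture or peeling arguments pay for this. For products of independent nonnegative variables it is known that such an optimization can be free (Wang \& Zhao 2003, Ming \emph{et al.} 2026). As in the latter paper, our last step is a maximal inequality of the demimartingale type (Newman \& Wright 1982). The Kaplan-Meier factors, however, are dependent, since an early failure changes all later risk sets. The new ingredient is a process with two urns, in which raising the multiplier by one amounts to adding one lifetime to an urn. We show that this operation is monotone.

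Section \ref{sec2} presents the model and revisits the inversion approach. Section \ref{sec3} derives the profile likelihood and its concavity. Section \ref{sec4} contains the main inequality, the resulting confidence sets and their asymptotic length. All proofs are in the Appendix.

\section{The model}\label{sec2}

\subsection{A class of mixture cure models}

Subject $i$ has a covariate $X_i$ in a measurable space $\mathcal X$, a lifetime $T_i\in[0,\infty]$ and a censoring time $C_i\in[0,\infty)$. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\one\{T_i\le C_i\}$ for $1\le i\le n$. Given $\mathbf X=(X_1,\dots,X_n)$, the $2n$ variables $T_i,C_i$ are independent, and the laws of $T_i$ and $C_i$ depend on $X_i$ only. We assume that, for a known $\tau\in(0,\infty)$ and an unknown $\beta_0\in B\subset\R^q$,
\begin{equation}\label{model}
\PP(T>\tau\mid X=x)=\PP(T=\infty\mid X=x)=p(x,\beta_0).
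\end{equation}
Here $p(x,\beta)=1-\phi(x,\beta)\in(0,1)$ is a given parametric family. The latency may be any law on $[0,\tau]$. In particular, it need not have an atom at $\tau$, and ties are allowed.

Our finite-sample results use the following condition.
\begin{itemize}
\item[(G)] The subjects are divided into $K$ nonempty groups, determined by $\mathbf X$. Given $\mathbf X$, within each group either the $C_i$ are identically distributed or the $T_i$ are identically distributed.
\end{itemize}
One need not know which alternative holds, and it may vary from group to group. If the covariates are discrete, grouping by their values gives (G) automatically. If the censoring law does not depend on the covariates, every grouping satisfies (G). If it depends only on a stratum, such as a centre or a treatment arm, so does every grouping that refines the strata. None of these cases restricts how the latency depends on $x$.

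\subsection{Notation and preliminaries}

Consider one group. Let $t_1<\dots<t_J\le\tau$ be its observed failure times, $d_j$ the number of failures at $t_j$, and $r_j=\#\{i:Y_i\ge t_j\}$. Let
\[
m=\#\{i:T_i>\tau,\ C_i\ge\tau\}
\]
be the number of subjects seen to be cured. Define the shifted product-limit estimator
\begin{equation}\label{shift}
\widehat p(\lambda)=\prod_{j=1}^J\Big(1-\frac{d_j}{r_j+\lambda}\Big)=\prod_{r\in R}\Big(1-\frac1{r+\lambda}\Big),\qquad \lambda\ge-m,
\end{equation}
where $R=\bigcup_j\{r_j-d_j+1,\dots,r_j\}$. Thus $R$ lists the sizes of the risk sets at the failures, when tied failures are taken one at a time. Its elements exceed $m$. The function $\widehat p$ is nondecreasing, and $\widehat p(0)$ is the Kaplan-Meier estimator of the cure rate. A subscript $c$ will indicate group $c$, and
\[
\overline p_c(\beta)=\frac1{n_c}\sum_{i\text{ in group }c}p(X_i,\beta),
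\]
where $n_c$ is the size of the group.

\subsection{Interpreting the inversion approach}

Patilea \& Van Keilegom (2017) start from estimators $\widehat H_k(\cdot\mid x)$ of the measures $\PP(Y\in\cdot,\delta=k\mid X=x)$, $k=0,1$. Put $\widehat H=\widehat H_0+\widehat H_1$, and let $\widehat S$ and $\widehat G$ be the associated product-limit estimators of the survival functions of $T$ and $C$. For each $\beta$ they estimate the survival function of the uncured by
\begin{equation}\label{inv}
\widehat S_0^\beta(t\mid x)=\prod_{s\le t}\Big\{1-\frac{\widehat H_1(\{s\}\mid x)}{\widehat H([s,\infty)\mid x)-p(x,\beta)\widehat G(s-\mid x)}\Big\},
\end{equation}
the product being over the atoms of $\widehat H_1$. They then maximize
\[
\widehat L_n(\beta)=\prod_{i=1}^n\big\{-\phi(X_i,\beta)\Delta\widehat S_0^\beta(Y_i\mid X_i)\big\}^{\delta_i}
\big\{p(X_i,\beta)+\phi(X_i,\beta)\widehat S_0^\beta(Y_i\mid X_i)\big\}^{1-\delta_i}.
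\]

\begin{proposition}\label{flat}
Suppose that, for each $x$, $\widehat H(\cdot\mid x)$ is a probability with finite support, and $\widehat H_0(\cdot\mid x)$ and $\widehat H_1(\cdot\mid x)$ have no common atom. Whenever the denominators in (\ref{inv}) are nonzero,
\[
p(x,\beta)+\phi(x,\beta)\widehat S_0^\beta(t\mid x)=\widehat S(t\mid x).
\]
Hence $\widehat L_n(\beta)$ is constant on the set where it is defined.
\end{proposition}

The reason is that (\ref{inv}) does not force $\widehat S_0^\beta(\tau\mid x)=0$, and all the information about $\beta$ lies in this constraint. The proposition concerns the criterion as printed in the preprint of January 2017, and we make no claim about later versions. The simulations there start the optimizer from a logistic fit to nonparametric cure estimates. This is the presmoothing idea of Musta \emph{et al.} (2022), which may explain the good numerical results.

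\subsection{Why some homogeneity is needed}

Condition (G) cannot simply be dropped, even when $\beta_0$ is identifiable. The following is a version of the argument of Robins \& Ritov (1997).

\begin{proposition}\label{imposs}
Let $p(x,\beta)\in[\varepsilon,1-\varepsilon]$ be continuous at $\beta_0$, uniformly in $x$. There is $\rho>0$, independent of $n$, with the following property. Let $X_1,\dots,X_n$ be distinct. Consider a confidence set with conditional coverage at least $1-\alpha$ for all parameters, all latencies and all censoring laws with $\PP(C>\tau\mid X)\ge1/4$. For each $\beta_1\in B$ with $\|\beta_1-\beta_0\|\le\rho$, there is such a law, with parameter $\beta_0$, under which the set contains both $\beta_0$ and $\beta_1$ with probability at least $1-2\alpha$.
\end{proposition}

\section{Maximum likelihood estimation}\label{sec3}

For one group, the nonparametric likelihood of a law $F$ on $[0,\tau]\cup\{\infty\}$ is
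\[
\prod_i F(\{Y_i\})^{\delta_i}F((Y_i,\infty])^{1-\delta_i}.
\]
Let $D(p)$ be the supremum of its logarithm, minus the supremum under the constraint $F(\{\infty\})=p$. The next result is the computation of Thomas \& Grunkemeier (1975), adapted to a known horizon. We write $\log_+=\max(\log,0)$.

\begin{proposition}\label{profile}
For $0<p<1$,
\begin{equation}\label{dual}
D(p)=\sup_{\lambda\ge-m}\int_0^\lambda\log\frac{p}{\widehat p(l)}\,dl=D^+(p)+D^-(p),
\end{equation}
where
\[
D^+(p)=\int_0^\infty\log_+\frac p{\widehat p(l)}\,dl,\qquad D^-(p)=\int_{-m}^0\log_+\frac{\widehat p(l)}p\,dl .
\]
\end{proposition}

The constrained maximizer has hazard $d_j/(r_j+\lambda)$ at $t_j$, where $\widehat p(\lambda)=p$. If $p<\widehat p(-m)$, one takes $\lambda=-m$ and places the missing mass at $\tau$. This is the inversion formula that replaces (\ref{inv}).

For discrete covariates with values $x_1,\dots,x_K$, the profile log-likelihood of the model is therefore, up to a constant,
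\[
\ell_n(\beta)=-\sum_{c=1}^KD_c\big(p(x_c,\beta)\big).
\]
Although it comes from a mixture, it has no spurious local maxima.

\begin{theor}\label{concave}
For any data, $D^+$ is a convex nonincreasing function of $\log(1-p)$, and $D^-$ is a convex nonincreasing function of $\log p$. Consequently, if $B$ is convex and $\log\phi(x,\cdot)$ and $\log p(x,\cdot)$ are concave, then $\ell_n$ is concave. This covers the logistic, probit and complementary log-log models.
\end{theor}

\section{General finite-sample results}\label{sec4}

\subsection{The main inequality}

The continuity correction consists in rounding $l$ up in (\ref{dual}). Define
\begin{equation}\label{psi}
\psi(\lambda;p)=\int_0^\lambda\log\frac{p}{\widehat p(\lceil l\rceil)}\,dl,\qquad\lambda\ge-m,
\end{equation}
and $\psi(\lambda;p)=-\infty$ for $\lambda<-m$. This function is concave and piecewise linear in $\lambda$. At an integer $k$ the product (\ref{shift}) telescopes, and
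\begin{equation}\label{M}
M(k;p):=e^{\psi(k;p)}=\one\{m\ge-k\}\;p^k\prod_{r\in R}\Big(1+\frac kr\Big).
\end{equation}

\begin{theor}\label{main}
Assume (\ref{model}) and (G). For any real numbers $a_1,\dots,a_K$, which may depend on $\mathbf X$, and any $x>0$,
\begin{equation}\label{mainineq}
\PP\Big(\sup_{s\ge0}\ \sum_{c=1}^K\psi_c\big(sa_c;\overline p_c(\beta_0)\big)\ge x\ \Big|\ \mathbf X\Big)\le e^{-x}.
\end{equation}
\end{theor}

Without the rounding, the supremum in (\ref{mainineq}) is the dual form of the one-sided log-likelihood ratio for $\sum_ca_c\log\overline p_c$.

The bound is attained for every $n$ and $x$. Take one group, $a_1=-1$, no censoring before $\tau$, and a common cure probability $p=e^{-x/n}$. With probability $e^{-x}$ nobody fails, and then the supremum equals $x$.

The proof uses only that $\overline p_c$ is the group average of the probabilities $\PP(T_i>\tau\mid X_i)\in(0,1)$. The theorem therefore applies to survival probabilities at any fixed time, with or without a cure fraction. Nothing is assumed about the length of follow-up. If nobody in a group reaches $\tau$, that group simply provides no lower bound on its cure rate.

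\subsection{Confidence sets}

Put $W(p)=\sup_{\lambda\in\R}\psi(\lambda;p)=\max_{k\in\mathbb Z}\log M(k;p)$. Let $D_1^+$ be $D^+$ computed after adding to the group one artificial subject who is seen to be cured, and let $D^*=D_1^++D^-$.

\begin{cor}\label{cor}
Assume (\ref{model}) and (G). The following statements hold conditionally on $\mathbf X$.
\begin{itemize}
\item[(i)] For a single group with average cure probability $\overline p$,
\[
\PP\big(D^-(\overline p)\ge x\big)\le e^{-x},\quad \PP\big(D_1^+(\overline p)\ge x\big)\le e^{-x},\quad \PP\big(W(\overline p)\ge x\big)\le2e^{-x}.
\]
\item[(ii)] The set
\[
\Big\{\theta:\ \sup_{s\in\R}\Big[s\theta+\sum_c\psi_c(sa_c;1)\Big]<\log(2/\alpha)\Big\}
\]
is an interval, and contains $\sum_ca_c\log\overline p_c(\beta_0)$ with probability at least $1-\alpha$.
\item[(iii)] Let $\kappa_\alpha$ be the $1-\alpha$ quantile of the Gamma$(K,1)$ law. The set
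\[
\Big\{\beta\in B:\ \sum_cD_c^*(\overline p_c(\beta))\le K\log2+\kappa_\alpha\Big\}
\]
contains $\beta_0$ with probability at least $1-\alpha$. It is convex if the covariates are constant within groups and the conditions of Theorem \ref{concave} hold.
\end{itemize}
\end{cor}

Part (i) calibrates the Thomas-Grunkemeier interval for every sample size. With $a=(1,-1)$, part (ii) gives an interval for the ratio of two cure rates, without splitting the error probability between the two samples.

For $k\ge0$, $1/M(k;p)$ is the $k$th moment of $Z/p$, where $Z$ is a product of independent Beta$(r,1)$ variables, $r\in R$. Our upper limit is thus a moment bound for that of Fay \emph{et al.} (2013). We do not prove that their shorter interval is exact.

We now construct an interval for a coefficient $b^\top\beta_0$, $b\ne0$, with general covariates. Suppose that $p(x,\cdot)$ is differentiable and $n\ge2$. Let $w_1,\dots,w_K>0$ be working weights that depend only on $\mathbf X$ and on independent data. Put $\overline g_c(\beta)=\nabla_\beta\log\overline p_c(\beta)$ and
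\[
a_c(\beta)=w_c\,\overline g_c(\beta)^\top\Big\{\sum_lw_l\,\overline g_l(\beta)\overline g_l(\beta)^\top\Big\}^{+}b,
\]
where $+$ denotes the Moore-Penrose inverse. Define
\[
Q_n(\beta)=\sup_{s\in\R}\sum_c\psi_c\big(sa_c(\beta);\overline p_c(\beta)\big)
\]
and
\[
B_n=\Big\{\beta\in B:\ \max_cW_c(\overline p_c(\beta))<\log\frac{2Kn}\alpha,\quad Q_n(\beta)<\log\frac{2n}{(n-1)\alpha}\Big\}.
\]
Let $\mathcal J_n$ be the smallest interval containing $\{b^\top\beta:\beta\in B_n\}$. The first constraint only serves to localize the other coefficients, in the manner of Berger \& Boos (1994). By Theorem \ref{main}, $\beta_0$ violates the two constraints with probabilities at most $\alpha/n$ and $(n-1)\alpha/n$. Hence, under (\ref{model}) and (G),
\begin{equation}\label{cover}
\PP\big(b^\top\beta_0\in\mathcal J_n\mid\mathbf X\big)\ge1-\alpha\qquad\text{for every }n\ge2 .
\end{equation}

\subsection{Asymptotic length}

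It remains to see what the guarantee (\ref{cover}) costs. For survival functions $S$ and $G$ of a lifetime and a censoring time, let
\[
v(S,G)=\int_{[0,\tau]}\frac{d(1/S)(t)}{G(t-)}
\]
be Greenwood's variance on the logarithmic scale. Given a partition $\cA=\{A_1,\dots,A_K\}$ of $\mathcal X$, put
\[
\pi_c=\PP(X\in A_c),\quad p_c(\beta)=\E[p(X,\beta)\mid X\in A_c],\quad g_c=\nabla_\beta\log p_c(\beta_0).
\]
Classes of probability zero are discarded. Let $v_c$ be the value of $v$ for the laws of $T$ and $C$ given $X\in A_c$. Let $v(x)$ be its value given $X=x$, and $g(x)=\nabla_\beta\log p(x,\beta_0)$. Define
\[
I_\cA=\sum_c\pi_c\frac{g_cg_c^\top}{v_c},\qquad I=\E\Big[\frac{g(X)g(X)^\top}{v(X)}\Big].
\]
We use the following assumptions.
\begin{itemize}
\item[(A1)] The $(X_i,T_i,C_i)$ are i.i.d., and the groups are given by a fixed partition $\cA$. On each $A_c$, the conditional law of $C$ or that of $T$ does not depend on $x$. Moreover, $\PP(C\ge\tau\mid X\in A_c)>0$.
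\item[(A2)] $B$ is compact and convex, with $\beta_0$ in its interior. The function $p(x,\cdot)$ takes values in $[\varepsilon,1-\varepsilon]$ and is twice continuously differentiable, with derivatives bounded uniformly in $x$.
\item[(A3)] $I_\cA$ is nonsingular, and $p_c(\beta)=p_c(\beta_0)$ for all $c$ only if $\beta=\beta_0$.
\end{itemize}

\begin{theor}\label{length}
Assume (\ref{model}) and (A1)-(A3), and suppose that each $w_c$ converges in probability to a positive constant. Let $a_c^*$ be the limit of $a_c(\beta_0)$, and $\sigma^2=\sum_c(a_c^*)^2v_c/\pi_c$. Then the length of $\mathcal J_n$ satisfies
\[
\sqrt n\,|\mathcal J_n|\ \longrightarrow\ 2\sigma\sqrt{2\log(2/\alpha)}\qquad\text{in probability}.
\]
If $w_c\to\pi_c/v_c$, then $\sigma^2=b^\top I_\cA^{-1}b$.
\end{theor}

Such weights are obtained from Greenwood's formula on a held-out subsample whose size tends to infinity and is $o(n)$. The last result shows that the loss due to grouping can be made arbitrarily small.

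\begin{theor}\label{eff}
Let $\cA_1,\cA_2,\dots$ be successively finer finite partitions that generate the $\sigma$-field of $\mathcal X$. Assume (\ref{model}), (A2), and (A1) for $\cA_1$, with the censoring law constant on its classes. Suppose that $I$ is nonsingular, and that $p(X,\beta)=p(X,\beta_0)$ a.s.\ only if $\beta=\beta_0$.
\begin{itemize}
\item[(i)] $I_{\cA_j}\to I$, and (A3) holds for $\cA_j$ when $j$ is large.
\item[(ii)] Consider any sequence of intervals for $b^\top\beta$ with coverage at least $1-\alpha$ for all parameters and latencies. If $\sqrt n$ times their length converges in probability to a constant $\ell$, then $\ell\ge2z_{1-\alpha/2}(b^\top I^{-1}b)^{1/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile.
\end{itemize}
\end{theor}

With a sufficiently fine partition, the ratio of the limiting length of $\mathcal J_n$ to this lower bound is therefore arbitrarily close to
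\[
\sqrt{2\log(2/\alpha)}\big/z_{1-\alpha/2}.
\]
This is the factor that Chernoff's inequality already costs for uncensored data. It equals $1.39$ at $\alpha=0.05$ and $1.26$ at $\alpha=0.01$, and it tends to $1$ as $\alpha\to0$.

\section{Appendix: Proofs}

\begin{proof}[Proof of Proposition \ref{flat}]
We omit $x$ and write $p=p(x,\beta)$. As there are no common atoms, $\widehat H([s,\infty))=\widehat S(s-)\widehat G(s-)$ and $\widehat H_1(\{s\})=-\widehat G(s-)\Delta\widehat S(s)$. The factor at $s$ in (\ref{inv}) is therefore $\{\widehat S(s)-p\}/\{\widehat S(s-)-p\}$. The product telescopes to $\{\widehat S(t)-p\}/(1-p)$. Hence the $i$th factor of $\widehat L_n(\beta)$ is $-\Delta\widehat S(Y_i\mid X_i)$ if $\delta_i=1$, and $\widehat S(Y_i\mid X_i)$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition \ref{imposs}]
Assign to each design point, independently, type 1 or type 2 with probability $1/2$. For type $j$, let $T$ take the values $\tau/3,\tau,\infty$ with probabilities $f_j,1-p-f_j,p$. For type 1, let $C=\tau/2$ with probability $u$ and $C=2\tau$ otherwise. For type 2, let $C=2\tau$. After averaging over the type, the law of $(Y,\delta)$ is determined by
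\begin{gather*}
\PP(Y=\tau/3)=(f_1+f_2)/2,\qquad\PP(Y=\tau/2)=u(1-f_1)/2,\\
\PP(Y=2\tau)=p(1-u/2).
\end{gather*}
For $p=p(X_i,\beta_0)$ take $u=1/2$ and $f_1=f_2=\varepsilon/2$. For $p=p(X_i,\beta_1)$, solve successively for $u$, $f_1$ and $f_2$ so that the three probabilities are unchanged. If $\rho$ is small, then $u\in[1/4,3/4]$ and $f_1,f_2\in[0,\varepsilon]$, uniformly in $X_i$.

The two mixtures give the same law to the sample. Under this law the confidence set contains both points with probability at least $1-2\alpha$. The same is then true for some assignment of types in the first mixture.
\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
For a law $F$ with cure probability $p$, write its hazard at $t_j$ as $1-e^{-u_j}$. Then $-\log F((t,\infty])=\sum_{t_j\le t}u_j+U(t)$, where $U\ge0$ is nondecreasing and has no jump at the $t_j$. With $u_*=U(\tau)$, the log-likelihood is at most
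\begin{equation}\label{prog}
\sum_j\big\{d_j\log(1-e^{-u_j})-(r_j-d_j)u_j\big\}-mu_*,
\end{equation}
and $\sum_ju_j+u_*=-\log p$. If $\tau$ is not a failure time, equality holds when $U$ consists of a single jump at $\tau$. If $\tau=t_J$, then $r_J-d_J=m$, and moving $u_*$ to $u_J$ does not decrease (\ref{prog}). In both cases the constrained supremum is that of the concave function (\ref{prog}), over nonnegative variables with a given sum.

Subtract $\lambda(\sum_ju_j+u_*+\log p)$ and maximize. The resulting dual function is infinite for $\lambda<-m$. It is continuous on $[-m,\infty)$ and equals the unconstrained supremum at $\lambda=0$. For $\lambda>-m$ the maximizer has $1-e^{-u_j}=d_j/(r_j+\lambda)$ and $u_*=0$, so the derivative of the dual function is $\log\{\widehat p(\lambda)/p\}$. Strong duality gives the first equality in (\ref{dual}). The second follows from the monotonicity of $\widehat p$.
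\end{proof}

\begin{proof}[Proof of Theorem \ref{concave}]
The claim about $D^-$ is clear from its definition. If $J=0$, then $D^+=0$. Otherwise (\ref{dual}) gives $D^+(p)=\inf_{p'\ge p}D(p')$. When the cure probability is only bounded from below, any mass outside the failure times can be moved to infinity without decreasing the likelihood. Put $y_j=\log F(\{t_j\})$. Up to a constant, $-D^+(p)$ is then the supremum of
\[
\sum_jd_jy_j+\sum_{i:\delta_i=0}\log\Big(1-\sum_{t_j\le Y_i}e^{y_j}\Big)\quad\text{subject to}\quad\log\sum_je^{y_j}\le\log(1-p).
\]
The objective is concave and the constraint function is convex. So the value is concave and nondecreasing in $\log(1-p)$. Finally, a convex nonincreasing function of a concave function is convex.
\end{proof}

The proof of Theorem \ref{main} rests on three lemmas about a single group. In these lemmas we condition on $\mathbf X$, write $n$ for the size of the group and $\overline p$ for its average cure probability, and put $M(k)=M(k;\overline p)$.

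Under either alternative in (G), the law of $(R,m)$ is unchanged if the censoring times are reassigned to the subjects by an independent uniform permutation. We do this, and condition on the list of censoring times. We replace the censoring times that are at least $\tau$ by $\infty$. We order the finite lifetimes and censoring times by value. Ties are broken by putting lifetimes first, and then by index.

\medskip
\noindent\emph{The two-urn process.} An urn $\cC$ contains the $n$ censoring times. An urn $\cT$ contains $n+k$ lifetimes, finite or infinite, where $k$ is an integer. Scan the finite values in increasing order, and skip those that have already been removed.
\begin{itemize}
\item At a lifetime in $\cT$, record $r=|\cC|$. Remove this lifetime, and remove a uniformly chosen element of $\cC$. We call this a failure step.
\item At a censoring time in $\cC$, remove it, and remove a uniformly chosen element of $\cT$. We call this a censoring step.
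\end{itemize}
The process \emph{aborts} if it has to draw from an empty urn, and is \emph{completed} otherwise. For a completed process, let $R$ be the set of recorded numbers and $m$ the final size of $\cC$.

The difference $|\cT|-|\cC|=k$ is constant. Hence the process can abort only at a failure step if $k>0$, and only at a censoring step if $k<0$. For $k=0$ it never aborts. It then reveals a uniform matching of lifetimes to censoring times, one pair at a time, so $(R,m)$ has the law of the observed statistic.

A \emph{history} is the list of the pairs removed, with no distinction made between infinite lifetimes.

\begin{lem}\label{density}
Fix $n-N$ finite lifetimes. For $k\ge-N$, let $P_k$ be the law of the process when $\cT$ contains these lifetimes and $N+k$ infinite ones. The completed histories under $P_k$ are exactly the histories under $P_0$ with $m\ge-k$. For each of them,
\[
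\frac{P_k(\text{history})}{P_0(\text{history})}=\frac{n!\,(N+k)!}{(n+k)!\,N!}\prod_{r\in R}\Big(1+\frac kr\Big).
\]
\end{lem}

\begin{proof}
At the end of a completed history, $\cT$ has $m+k$ elements, all infinite. So exactly $N-m$ infinite lifetimes have been drawn. This is at most $N$, and it is at most $N+k$ if and only if $m\ge-k$. The first claim follows.

The sizes of $\cC$ before the successive steps are $n,n-1,\dots,m+1$. Let $R^0$ be the set of these sizes at the censoring steps. A failure step has the same probability under $P_k$ and $P_0$. A censoring step has probability $1/(r+k)$ under $P_k$ if it draws a given finite lifetime. If it draws an infinite lifetime, this is multiplied by the number of infinite lifetimes present. The product of these numbers is $(N+k)!/(m+k)!$. The ratio is therefore
\[
\frac{(N+k)!\,m!}{(m+k)!\,N!}\prod_{r\in R^0}\frac r{r+k}.
\]
It remains to use $\prod_{r\in R\cup R^0}(r+k)/r=(n+k)!\,m!/\{n!\,(m+k)!\}$.
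\end{proof}

\begin{lem}\label{coupling}
Consider two processes with the same initial urn $\cC$. The first has $n+k$ lifetimes. The second, marked by primes, has the same lifetimes and one more, finite or infinite. They can be coupled so that the following holds.
\begin{itemize}
\item[(i)] If $k\ge0$ and the second process is completed, so is the first. If $k<0$ and the first is completed, so is the second.
\item[(ii)] If both are completed, then $m'\le m$, and there is an injection $r\mapsto r'$ from $R$ into $R'$ with $r'\le r$.
\end{itemize}
\end{lem}

\begin{proof}
Uniform draws from an urn $\mathcal U$ and from $\mathcal U\cup\{e\}$ can be coupled as follows. Draw from the larger urn. If the result is not $e$, use it for both urns. Otherwise make a separate uniform draw from $\mathcal U$. After the two removals, the larger urn again consists of the smaller one and one extra element. If $\mathcal U$ is empty, the corresponding process aborts. For equal urns we use the same draw.

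Run the two processes on a common scan with these couplings. We claim that, until one of them aborts, the urns are in one of two states:
\[
\text{(a)}\ \ \cT'=\cT\cup\{e\},\ \cC'=\cC;\qquad\qquad\text{(b)}\ \ \cT'=\cT,\ \cC=\cC'\cup\{e\}.
\]
The initial state is (a). If the value being scanned is present in both processes, both remove it and make coupled draws. The type of the state is then preserved, although the extra element may change. If the value being scanned is $e$ in state (a), only the second process moves. It removes $e$ and one censoring time, which gives (b). If it is $e$ in state (b), only the first process moves. It removes $e$ and one lifetime, which gives (a). This proves the claim. When one process aborts, let the other continue alone.

In particular, $\cT\subset\cT'$ and $\cC'\subset\cC$ while both are running. Every failure step of the first process is thus a failure step of the second, with $|\cC'|\le|\cC|$. This gives (ii).

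If $k\ge0$, the first process can abort only at a failure step with $\cC$ empty. The second then aborts too, if it has not already done so. If $k<0$, the second can abort only at a censoring step with $\cT'$ empty. The first then aborts too, if it has not already done so. This gives (i).
\end{proof}

We now let the lifetimes be random.

\begin{lem}\label{monotone}
There are constants $\gamma_k\in(0,1]$, $k\in\mathbb Z$, with $\gamma_0=1$, such that $\widetilde M(k)=M(k)/\gamma_k$ has the following property. Let $\eta\in\{-1,1\}$, and let $F$ be a nonnegative function of $(M(\eta l))_{l\ge1}$ that is nonincreasing for the coordinatewise order. Then $\E[\widetilde M(\eta j)F]$ is nonincreasing in $j=0,1,2,\dots$
\end{lem}

\begin{proof}
\emph{Step 1: a change of measure.} Let $N$ be the number of cured subjects in the group. It is a sum of independent nondegenerate Bernoulli variables, with mean $n\overline p$. For $k\ge-n$ and $0\le j\le n$, put
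\[
u_k(j)=\overline p^{\,k}\,\frac{(n+k)!\,j!}{n!\,(j+k)!}\quad\text{if }j+k\ge0,
\]
and $u_k(j)=0$ otherwise. Let $\gamma_k=\E u_k(N)>0$. For $k<-n$ we have $M(k)=0$, and we set $\gamma_k=1$.

The sequence $u_k$ is convex. Indeed, it is proportional to $1/\{(j+1)\cdots(j+k)\}$ if $k>0$, and to $\binom j{|k|}$ if $k<0$. By Hoeffding (1956, Theorem 3), among sums of $n$ independent Bernoulli variables with a given mean, the binomial law maximizes the expectation of a convex function. Therefore
\[
\gamma_k\le\sum_{j=\max(0,-k)}^n\binom{n+k}{j+k}\overline p^{\,j+k}(1-\overline p)^{n-j}\le1 .
\]

Define \emph{experiment $k$} as follows. Draw the $n$ lifetimes from their true law tilted by $u_k(N)/\gamma_k$, and call $N_k$ the number of infinite ones. Then run the two-urn process with the finite lifetimes and $N_k+k$ infinite ones. By Lemma \ref{density} and (\ref{M}), for every function $F$ of $(R,m)$,
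\begin{equation}\label{change}
\E[\widetilde M(k)F]=\E_{\text{experiment }k}\big[F;\ \text{the process is completed}\big].
\end{equation}
Here we also used that $M(k)=0$ when $N+k<0$, because $m\le N$.

\emph{Step 2: consecutive experiments differ by one lifetime.} Let $k\ge-n$ and $b_j=j!\,\PP(N=j)$. The generating polynomial of $N$ has only real roots. By Newton's inequalities, $\PP(N=j)/\binom nj$ is log-concave in $j$. Since $1/(n-j)!$ is log-concave, so is $b_j$.

The laws of $N_k$, $N_{k+1}$ and $N_{k+1}+1$ give to $j$ masses proportional to
\[
\frac{b_j}{(j+k)!},\qquad\frac{b_j}{(j+k+1)!},\qquad\frac{b_{j-1}}{(j+k)!},
\]
respectively. We use the conventions $1/i!=0$ for $i<0$ and $b_{-1}=b_{n+1}=0$. The ratio of the second to the first is nonincreasing in $j$, and the ratio of the third to the first is nondecreasing, with the values $0$ and $\infty$ allowed at the ends of the supports. Hence $N_{k+1}\le N_k\le N_{k+1}+1$ in the stochastic order. Under the quantile coupling these inequalities hold almost surely.

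The tilt depends on $N$ only. So, given $N$, the set of uncured subjects has the same law in all experiments. By Efron (1965), the conditional law of independent Bernoulli variables given their sum is stochastically increasing in that sum, for the coordinatewise order. By Strassen's (1965) theorem, we can therefore couple the two sets of uncured subjects as follows. They are equal when $N_{k+1}=N_k$. When $N_{k+1}=N_k-1$, the second is the first together with one more subject. We give the common uncured subjects the same lifetimes, drawn independently from their own latencies.

In the first case, the urn of experiment $k+1$ has one more infinite lifetime. In the second case it has one more finite lifetime, and the same number $N_k+k$ of infinite ones. Lemma \ref{coupling} applies in both cases.

\emph{Step 3: comparison.} Suppose that both processes are completed. By Lemma \ref{coupling}(ii) and (\ref{M}), $M'(l)\ge M(l)$ for all $l\ge1$. Also $M'(-l)\le M(-l)$ for all $l\ge1$. This is trivial if $m'<l$. Otherwise $m\ge m'\ge l$, all the factors lie in $(0,1)$, and $1-l/r'\le1-l/r$.

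Let $\eta=1$ and $k\ge0$. Whenever experiment $k+1$ is completed, so is experiment $k$, and $F'\le F$. By (\ref{change}), $\E[\widetilde M(k+1)F]\le\E[\widetilde M(k)F]$.

Let $\eta=-1$ and $-n\le k<0$. Whenever experiment $k$ is completed, so is experiment $k+1$, and $F\le F'$. Hence $\E[\widetilde M(k)F]\le\E[\widetilde M(k+1)F]$. For $k<-n$ the left side is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We make the reduction described before Lemma \ref{density} in every group. The groups remain independent. Let $L_c$ be the linear interpolation of $k\mapsto\widetilde M_c(k)$. Since $\gamma_k\le1$, the inequality between geometric and arithmetic means gives
\[
\exp\psi_c\big(\lambda;\overline p_c(\beta_0)\big)\le L_c(\lambda),\qquad\lambda\in\R .
\]
By linearity, the conclusion of Lemma \ref{monotone} holds for $\E[L_c(\eta\lambda)F]$, as a function of real $\lambda\ge0$.

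Fix $t>1$ and a grid $0=s_0<s_1<\dots<s_h$. Put
\[
Z_j=\prod_cL_c(s_ja_c),\qquad F_j=\one\Big\{\max_{i\le j}Z_i\le t\Big\}.
\]
Then $Z_0=F_0=1$. Fix a group $c$ with $a_c\ne0$ and the data of the other groups. The variable $F_j$ is then a nonincreasing function of the $M_c(l)$ for which $l$ has the sign of $a_c$. We replace $s_j$ by $s_{j+1}$ in one factor of $Z_j$ at a time, and apply Lemma \ref{monotone} conditionally on the other groups. This gives
\[
\E[Z_jF_j]\ge\E[Z_{j+1}F_j]\ge\E[Z_{j+1}F_{j+1}]+t\,\E[F_j-F_{j+1}].
\]
Summing over $j$ yields $t\,\PP(\max_jZ_j>t)\le1$. The functions $L_c$ are continuous. Letting the grid increase to the nonnegative rationals, we obtain
\[
\PP\Big(\sup_{s\ge0}\prod_cL_c(sa_c)>t\Big)\le\frac1t .
\]
Now let $t$ increase to $e^x$, and integrate over the lists of censoring times.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Adding a cured subject replaces $\widehat p(l)$ by $\widehat p(l+1)$. Since $\widehat p(l)\le\widehat p(\lceil l\rceil)\le\widehat p(l+1)$, we have
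\[
D^-(p)\le\sup_{\lambda\le0}\psi(\lambda;p),\qquad D_1^+(p)\le\sup_{\lambda\ge0}\psi(\lambda;p).
\]
Apply Theorem \ref{main} with $a=\pm1$.

(ii) We have $\psi(\lambda;p)=\lambda\log p+\psi(\lambda;1)$. Apply the theorem to $a$ and to $-a$. The set is an interval because the supremum is convex in $\theta$.

(iii) At most one of $D^-$ and $D_1^+$ is nonzero, so $D^*\le W$. By (i), the independent variables $D_c^*(\overline p_c(\beta_0))$ are each stochastically smaller than $\log2$ plus a standard exponential variable. Convexity follows from Theorem \ref{concave}, applied to the original and to the augmented groups.
\end{proof}

\begin{proof}[Proof of Theorem \ref{length}]
By (A1) and (A2), $m_c/n$ has a positive limit. Let
\[
\widehat V_c=\sum_{r\in R_c}\frac1{r(r-1)}=\sum_j\frac{d_{cj}}{r_{cj}(r_{cj}-d_{cj})}
\]
be Greenwood's sum. Given $X\in A_c$, the variables $T$ and $C$ are independent, so $n\widehat V_c\to v_c/\pi_c>0$ in probability.

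The derivative of $\log\widehat p_c(l)$ is $\sum_{r\in R_c}\{(r+l)(r+l-1)\}^{-1}$. Uniformly in $|l|\le n^{3/5}$, it follows that
\[
\log\widehat p_c(\lceil l\rceil)=\log\widehat p_c(0)+l\widehat V_c+O_\PP(n^{-1}+l^2n^{-2}).
\]
Put $e_c(\beta)=\log\{\overline p_c(\beta)/\widehat p_c(0)\}$. Integration gives
\begin{equation}\label{quad}
\psi_c(\lambda;\overline p_c(\beta))=\lambda e_c(\beta)-\tfrac12\lambda^2\widehat V_c+o_\PP(1),
\end{equation}
uniformly in $|\lambda|\le n^{3/5}$ and $\beta\in B$.

By Corollary \ref{cor}(i), $W_c(\overline p_c(\beta_0))=O_\PP(1)$. Taking $\lambda=\pm\sqrt n$ in (\ref{quad}) gives $e_c(\beta_0)=O_\PP(n^{-1/2})$. Taking $\lambda=\pm(n\log n)^{1/2}$ gives $\sup_{B_n}|e_c(\beta)|=O_\PP(\rho_n)$, where $\rho_n=(\log n/n)^{1/2}$. Hence $\overline p_c(\beta)-\overline p_c(\beta_0)=O_\PP(\rho_n)$ uniformly on $B_n$.

By (A2), $\overline p_c$ and its gradient converge uniformly to $p_c$ and its gradient. The identifiability in (A3) shows that $B_n$ shrinks to $\beta_0$. The rank condition in (A3) then gives $\sup_{B_n}\|\beta-\beta_0\|=O_\PP(\rho_n)$.

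The next expansions are uniform on balls of radius $O_\PP(\rho_n)$ around $\beta_0$. There $a_c(\beta)=a_c^*+o_\PP(1)$, and $\sum_ca_c(\beta)\overline g_c(\beta)=b$ with probability tending to one. In particular $\sigma>0$. A Taylor expansion at $\beta$ gives
\[
\sum_ca_c(\beta)e_c(\beta)=b^\top\beta-\theta_n+o_\PP(n^{-1/2}),\qquad\theta_n=b^\top\beta_0-\sum_ca_c^*e_c(\beta_0).
\]
Insert $\lambda=sa_c(\beta)$ in (\ref{quad}) and sum over $c$. The resulting parabola in $s$ has its maximum at a point of order $(n\log n)^{1/2}$, well inside the range of (\ref{quad}). By concavity, values of $s$ outside that range can be ignored. Therefore
\[
Q_n(\beta)=\frac{\{\sqrt n(b^\top\beta-\theta_n)+o_\PP(1)\}^2}{2\sigma^2+o_\PP(1)}+o_\PP(1).
\]

Let $h=\sigma\sqrt{2\log(2/\alpha)}$. The last display shows that $\sqrt n|b^\top\beta-\theta_n|\le h+o_\PP(1)$ uniformly on $B_n$. Conversely, fix $|t|<h$ and put
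\[
\beta=\beta_0+(\theta_n-b^\top\beta_0+t/\sqrt n)\,b/\|b\|^2 .
\]
Then $\beta-\beta_0=O_\PP(n^{-1/2})$, so $W_c(\overline p_c(\beta))=O_\PP(1)$ by (\ref{quad}) and concavity. Moreover $Q_n(\beta)\to t^2/(2\sigma^2)<\log(2/\alpha)$. Thus $\theta_n+t/\sqrt n\in\mathcal J_n$ with probability tending to one. This proves the limit.

If $w_c\to\pi_c/v_c$, then $a_c^*=\pi_cg_c^\top I_\cA^{-1}b/v_c$, which gives $\sigma^2=b^\top I_\cA^{-1}b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
(i) By Fubini's theorem,
\[
v(S,G)=\frac1{S(\tau)}-1+\int_{[0,\tau)}\Big\{\frac1{S(\tau)}-\frac1{S(s)}\Big\}\,d(1/G)(s).
\]
On each class of $\cA_1$, the function $G$ is fixed and $G(\tau-)>0$. Since $S(\tau)\in[\varepsilon,1-\varepsilon]$, all the variances involved are bounded away from zero and infinity.

Write $\E_j$ for conditional expectation given the class of $X$ in $\cA_j$. By martingale convergence, $\E_jS(s\mid X)\to S(s\mid X)$ in $L^1$ for each $s$. The same holds for $p(X,\beta_0)$ and its gradient. Dominated convergence in the last display shows that the variance of the class of $X$ tends to $v(X)$ in $L^1$. Hence $I_{\cA_j}\to I$.

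Let $f_j(\beta)$ be the $L^2$ norm of $\E_j\{p(X,\beta)-p(X,\beta_0)\}$. For large $j$, the nonsingularity of $I$ and (A2) give
\[
f_j(\beta)\ge c_1\|\beta-\beta_0\|-c_2\|\beta-\beta_0\|^2,
\]
with $c_1,c_2>0$ independent of $j$. So $f_j$ is positive on a fixed punctured neighbourhood of $\beta_0$. Outside this neighbourhood, the continuous functions $f_j$ increase to a positive limit. By compactness they are positive there for large $j$. This proves (A3).

(ii) Let $\Lambda(\cdot\mid x)$ be the cumulative hazard of $T$ on $[0,\tau]$, and $H(t\mid x)=\PP(Y\ge t\mid X=x)$. The functions $H$ and $1-\Delta\Lambda$ are bounded away from zero, and $\Lambda$ is bounded. For small $\zeta$, consider the hazard measure $(1+\zeta/H)\,d\Lambda$. At $\zeta=0$, the logarithm of its cure probability has derivative
\[
-\int_{[0,\tau]}\frac{d\Lambda}{H(1-\Delta\Lambda)}=-v(x).
\]
The score for $\zeta$ is the integral of $1/\{H(1-\Delta\Lambda)\}$ against the counting process martingale of the subject. Its conditional variance is $v(x)$.

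Let $u=I^{-1}b/(b^\top I^{-1}b)$. For small $t$, choose $\zeta=\zeta(x,t)$ so that the cure probability equals $p(x,\beta_0+tu)$. Then $\zeta(x,t)=-t\,u^\top g(x)/v(x)+O(t^2)$, uniformly in $x$. We keep the law of $(X,C)$ fixed. The log-likelihood ratio of one observation is $t$ times a bounded score, plus a uniform $O(t^2)$. This submodel is therefore differentiable in quadratic mean. Its information is $u^\top Iu=1/(b^\top I^{-1}b)$, and its target is $b^\top\beta_0+t$.

Fix $\ell'>\ell$. By contiguity, under $t=h/\sqrt n$ the given intervals have length at most $\ell'/\sqrt n$ with probability tending to one. Their midpoints thus miss the target by more than $\ell'/(2\sqrt n)$ with probability at most $\alpha+o(1)$, for every $h$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), with the loss $\one\{|\cdot|>\ell'/2\}$, gives
\[
\PP\big(|\mathcal N(0,b^\top I^{-1}b)|>\ell'/2\big)\le\alpha .
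\]
Let $\ell'$ decrease to $\ell$.
\end{proof}

\end{document}
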